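# A Short Proof of the Invariance Principle for the Iterate-Averaging Sign-Error Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yin, Krishnamurthy, and Ion obtained a functional central limit theorem for the averaged sign-error algorithm with step sizes $n^{-\gamma}$, $2/3<\gamma<1$. We give a short proof, valid for $1/2<\gamma<1$. We assume stationary ergodic signals, square-integrable regressors, a stable linearization of the conditional mean field with a uniformly quadratic remainder, and summable $L^2$ bounds on the dependence. The proof consists of one drift inequality, one summation by parts, and one deterministic induction. It needs no matrix products, limit differential equation, or mean-square estimate of the iterates. The mixing case of the original theorem is covered in full. Its martingale difference case is covered under the dependence bound and the invariance principle for the noise that the original argument takes for granted. Two examples show that neither can be omitted.**

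***Index Terms*—Adaptive filtering, almost supermartingale, invariance principle, iterate average, sign algorithm.**

## I. INTRODUCTION

Averaging the iterates of a stochastic approximation with slowly decreasing steps, as proposed by Polyak [14] and Ruppert [17], produces the best asymptotic covariance without any estimate of the optimal gain. Yin, Krishnamurthy, and Ion [20] brought this idea to adaptive filters with sign operators. This paper gives a simpler proof of their main result, [20, Theorem 2.7].

Let $y_n\in\mathbb R$ be a reference signal and $\varphi_n\in\mathbb R^r$ a regressor. To minimize $\mathbf E|y_1-\theta'\varphi_1|$, the sign-error algorithm moves in the direction
$$f_n(\theta)=\varphi_n\operatorname{sgn}(y_n-\theta'\varphi_n),\qquad \operatorname{sgn}0=0.$$
The theorem says that the scaled partial sums of the estimation errors converge to a Brownian motion. There are three obstacles: $f_n$ is discontinuous, its conditional mean is close to linear only near the minimizer, and the signals are dependent.

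The proof in [20] first obtains convergence by the ordinary differential equation method, and then a mean-square bound. It next expands the averaged error into six sums involving products of matrices, and estimates them using mixing inequalities. Matrix products also underlie the analysis of Polyak and Juditsky [15]. More recent functional limit theorems treat independent data [9], quantile regression [10], and Markovian data [11]. The closest of these, by Li, Liang, and Zhang [11], assumes moments of order greater than two and stability of the path. It also needs a separate lemma for a noise sum whose weights depend on the endpoint. At a single endpoint, summation by parts avoids such weights; see, e.g., [5]. For the functional theorem, however, it leaves a boundary term to be controlled at all endpoints simultaneously.

Our proof rests on two observations.

1. Since $f_n$ is monotone, we may clip the error to a small ball inside the drift inequality. The local linearization then gives global convergence and a rate from the same inequality. Shrinking the ball afterward disposes of the discontinuity.
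2. The boundary term need not be estimated. It is the increment of the partial sum of the errors, so the partial sums themselves obey a stable linear recursion, driven by the accumulated noise. An induction shows that they follow this input.

Several ingredients are borrowed. The correction for dependence comes from Gordin's martingale approximation [6] and Kushner's perturbed Liapunov functions [8]. Our Liapunov function has the form of the Poisson–Moreau drift of Liu, Xie, and Zhang [13], who treat Lipschitz updates with a contractive mean field. We build it on Huber's function [7]; piecewise Liapunov functions for robust regression appear in [21]. Extracting rates from a weighted almost supermartingale is also known [12], [13]. The second observation is related to Bather's recursion in terms of running averages [1], to the transfer of invariance principles from the noise to the iterates in [2], [18], and to the sample-path analysis of averaging in [19].

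Section II states the conditions and results. Section III examines the martingale difference hypothesis of [20], and Section IV contains closing remarks. All results of Section II are proved in the Appendix. We write $z'$ for the transpose, $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. "With probability one" is abbreviated w.p. 1.

## II. ITERATE-AVERAGING SIGN-ERROR ALGORITHM

### A. Convergence of the Iterates

Fix $1/2<\gamma<1$, put $a_n=n^{-\gamma}$, and consider
$$\theta_{n+1}=\theta_n+a_nf_n(\theta_n),\qquad \overline\theta_{n+1}=\overline\theta_n+\frac{\theta_{n+1}-\overline\theta_n}{n+1},\qquad n\ge1. \tag{1}$$
Let $\mathbf E_n$ be conditional expectation given $\mathcal F_n=\sigma(\theta_1;\,y_k,\varphi_k,\ k<n)$. Define $\widetilde f_n(\theta)=\mathbf E_nf_n(\theta)$ through a regular conditional distribution, so that $\mathcal F_n$-measurable arguments may be substituted for $\theta$. For a point $\theta_*$, write
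$$x_n=\theta_n-\theta_*,\qquad e_n=y_n-\theta_*'\varphi_n,\qquad \xi_n=f_n(\theta_*).$$
We work under the following condition.

(**H**) The sequence $\{(y_n,\varphi_n)\}$ is stationary and $\mathbf E|\varphi_1|^2<\infty$. There are a point $\theta_*$, constants $K,\rho_0>0$, and $\mathcal F_n$-measurable matrices $A_n$ such that, w.p. 1,
$$|\widetilde f_n(\theta_*+u)-\widetilde f_n(\theta_*)-A_nu|\le K|u|^2\qquad\text{for } |u|<\rho_0. \tag{2}$$
The matrices have a common mean $D$, whose eigenvalues have negative real parts. Moreover, for all $n\ge1$ and $k\ge0$,
$$\|\mathbf E_n\xi_{n+k}\|_2+\|\mathbf E_nA_{n+k}-D\|_2\le\epsilon_k,\qquad \overline\epsilon=\sum_{k\ge0}\epsilon_k<\infty. \tag{3}$$

*Remark 2.1:* Condition (**A**) of [20] contains (2) as its equation (4). We take the constant in the $O$-term there to be nonrandom and independent of $n$, as it is when expectations are taken in [20]. Condition (**A**) then offers two alternatives.

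- *Bounded uniformly mixing signals.* Here [20, (5)] gives (3) with $\epsilon_k=2C\eta^{1/2}(k)$, and mixing implies ergodicity. Thus every conclusion below applies.
- *Martingale difference signals with $4+\delta$ moments.* Here [20, Remark 2.1] regards the same dependence bound as automatic, and [20, (16)] asserts the invariance principle for $\{\xi_n\}$. With these two properties, every conclusion below again applies. Section III shows that the original theorem fails if either is omitted.

The remaining parts of (**A**) are not needed.

Since $\operatorname{sgn}$ is nondecreasing,
$$(u-v)'\,[f_n(\theta_*+u)-f_n(\theta_*+v)]\le0\qquad\text{for all }u,v. \tag{4}$$
The form of $f_n$ has two further consequences.

*Lemma 2.2:* Under (**H**), $D$ is symmetric. In particular, $u'Du\le-\lambda|u|^2$ for some $\lambda>0$ and all $u$. Furthermore,
$$\kappa(\rho):=\Big\|\sup_{|u|\le\rho}|f_1(\theta_*+u)-\xi_1|\Big\|_2\to0\qquad\text{as }\rho\downarrow0.$$

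The next theorem contains all the information about individual iterates that we need.

*Theorem 2.3:* Under (**H**), $\theta_n\to\theta_*$ w.p. 1, and
$$\sum_{j=1}^n\big(|x_j|^2+j^{\gamma-1}|x_j|\big)=o(\sqrt n)\qquad\text{w.p. 1}. \tag{5}$$

### B. Asymptotic Efficiency

Put
$$S_k=\sum_{j=1}^kx_j,\qquad B_k=\sum_{j=1}^k\xi_j,$$
with $B_k=0$ for $k\le0$. We first sum the algorithm.

*Lemma 2.4:* Under (**H**),
$$S_{k+1}=S_k+a_k(DS_k+B_k+R_k), \tag{6}$$
where $n^{-1/2}\max_{k\le n}|R_k|\to0$ in probability.

Recursion (6) pulls $S_k$ toward $-D^{-1}B_k$ within about $k^\gamma$ steps. Over so few steps, $B_k$ hardly moves on the scale $\sqrt k$. To make this precise, let
$$\omega_n=\max\{|B_k-B_j|:\ 0\le j\le k\le n,\ k-j\le\lceil n^\gamma\rceil\}.$$

*Lemma 2.5:* Let $D$ be symmetric and negative definite, and choose $k_0$ with $a_{k_0}|D|\le1$. There is a constant $C$, depending only on $D$, such that any sequences obeying (6) satisfy, for $n\ge k_0$,
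$$\max_{k_0\le k\le n}|DS_k+B_k|\le|DS_{k_0}+B_{k_0}|+C\Big(\omega_n+\max_{k\le n}|R_k|\Big). \tag{7}$$

We also use the classical invariance principle for stationary sequences. See [3, Sec. 19] for the scalar ergodic case, and [4] for vector-valued sequences that need not be ergodic.

> Let $\{\xi_n\}$ be a stationary square-integrable sequence in $\mathbb R^r$ with $\sum_{k\ge0}\sup_n\|\mathbf E[\xi_{n+k}\mid\xi_1,\dots,\xi_{n-1}]\|_2<\infty$. Then $n^{-1/2}B_{\lfloor n\cdot\rfloor}$ converges weakly in the Skorokhod space on $[0,1]$ to a process with continuous paths. If $\{\xi_n\}$ is ergodic, the limit is a Brownian motion with covariance $\Sigma t$, where
> $$\Sigma=\mathbf E\xi_1\xi_1'+\sum_{j\ge2}\big(\mathbf E\xi_1\xi_j'+\mathbf E\xi_j\xi_1'\big). \tag{8}$$

The hypothesis is usually written for the two-sided extension, with conditioning on the entire past. That form follows from ours by stationarity and martingale convergence. The result concerns only the noise, and its hypothesis holds by (3).

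As in [20], define
$$w_{n+1}(t)=\frac{\lfloor nt\rfloor+1}{\sqrt{n+1}}\big(\overline\theta_{\lfloor nt\rfloor+1}-\theta_*\big),\qquad 0\le t\le1.$$

*Theorem 2.6:* Assume (**H**) and $1/2<\gamma<1$. Then $\{w_{n+1}(\cdot)\}$ is tight in the Skorokhod space, and
$$\sup_{0\le t\le1}\Big|w_{n+1}(t)+\frac{D^{-1}B_{\lfloor nt\rfloor}}{\sqrt{n+1}}\Big|\to0\qquad\text{in probability}. \tag{9}$$
If the signals are ergodic, then $w_{n+1}(\cdot)$ converges weakly to a Brownian motion with covariance $D^{-1}\Sigma(D^{-1})'\,t$. Without ergodicity, this convergence holds if and only if $n^{-1/2}B_{\lfloor n\cdot\rfloor}$ converges weakly to a Brownian motion with covariance $\Sigma t$.

## III. MARTINGALE DIFFERENCE SIGNALS

Read literally, the martingale difference alternative in [20] does not imply the conclusion of its Theorem 2.7. The following scalar examples show why.

Let $\{\tau_n\}$ be independent symmetric signs, and let $\{N_n\}$ be independent standard normal variables, independent of the signs. Write $\Phi$ for the standard normal distribution function and take $\theta_1=0$. In both examples, the signals are stationary martingale differences with all moments and a positive definite second-moment matrix. The unique minimizer is $\theta_*=0$, and $\mathbf E_nf_n(\theta)^2$ does not depend on $\theta$.

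*Example 1 (Without Ergodicity):* Let $\sigma$ be uniform on $\{1,2\}$ and independent of the other variables. Set $\varphi_n=\sigma\tau_n$ and $y_n=\sigma^2N_n$. Given $\sigma$ and the past, the mean of $f_n(\theta)$ is
$$\sigma\big(1-2\Phi(\theta/\sigma)\big)=-\sqrt{2/\pi}\,\theta+O(\theta^2).$$
Thus (**H**) holds with $A_n=D=-\sqrt{2/\pi}$ and $\mathbf E_n\xi_n=0$. Since $\xi_n=\sigma\tau_n\operatorname{sgn}N_n$, (9) shows that $\sqrt n\,\overline\theta_n$ converges in distribution to $\sqrt{\pi/2}\,\sigma N_1$. This limit is not Gaussian.

*Example 2 (Without the Dependence Bound):* Let $\zeta_n$ be the sign of an independent fractional Gaussian noise with Hurst index greater than $1/2$. Its autocovariances are positive and not summable. Set $\varphi_n=\tau_n$ and $y_n=\tau_n(N_n+\zeta_n)$. These signals are ergodic, and
$$\widetilde f_n(\theta)=\mathbf E_n[1-2\Phi(\theta-\zeta_n)].$$
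Hence (2) holds with $A_n=D=-2\Phi'(1)$. However, $\xi_n=\operatorname{sgn}(N_n+\zeta_n)$, so
$$\mathbf E\xi_1\xi_j=(2\Phi(1)-1)^2\,\mathbf E\zeta_1\zeta_j,\qquad j\ge2.$$
The series (8) diverges, and the asserted limit does not exist.

## IV. FURTHER REMARKS

Apart from the invariance principle for the noise, the only substantial results quoted in the proof are Doob's inequality and the Robbins–Siegmund theorem. No result of [20] is used. We have not treated its mean-square estimate, or its sign-regressor and constant-step algorithms.

It would suffice to assume that (2) holds w.p. 1 for each fixed $u$. It then holds simultaneously at all rational points. Given $u$ and $v$, approach $u$ through rational points $u+t_kv_k$ with $t_k\downarrow0$ and $v_k\to v$. By (4),
$$v'[\widetilde f_n(\theta_*+u)-\widetilde f_n(\theta_*)-A_nu]\ge-K|u|^2|v|.$$
Since $v$ is arbitrary, (2) follows. The measurability of $A_n$ is also automatic, since it is the derivative of $\widetilde f_n$ at $\theta_*$.

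## APPENDIX

### A. Proof of Lemma 2.2

Stationarity and (3) give $\mathbf E\xi_1=0$. Hence, by (2),
$$F(u):=\mathbf Ef_1(\theta_*+u)=Du+O(|u|^2).$$
Integrating the derivative of the absolute value along a segment, we have
$$\int_0^1(v-u)'F\big(u+s(v-u)\big)\,ds=\mathbf E\big[|e_1-u'\varphi_1|-|e_1-v'\varphi_1|\big].$$
So the line integral of $F$ around the triangle with vertices $0,tu,tv$ vanishes. Dividing by $t^2$ and letting $t\downarrow0$ gives $(v'Du-u'Dv)/2=0$. Thus $D$ is symmetric, and therefore negative definite.

For $t>0$, (4) and direct evaluation on $\{e_1=0\}$ give
$$u'[\xi_1-f_1(\theta_*+tu)]\ge|u'\varphi_1|\,1_{\{e_1=0\}}.$$
The expectation of the left side tends to zero with $t$. Hence $\varphi_1=0$ w.p. 1 on $\{e_1=0\}$. For $|u|\le\rho$,
$$|f_1(\theta_*+u)-\xi_1|\le2|\varphi_1|\,1_{\{|e_1|\le\rho|\varphi_1|\}},$$
and dominated convergence yields $\kappa(\rho)\to0$. □

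### B. Proof of Theorem 2.3

We use the Robbins–Siegmund theorem [16] in the following form. Let $X_n,b_n,c_n$ be finite, nonnegative, and $\mathcal F_n$-measurable. If $\mathbf E_nX_{n+1}\le X_n+b_n-c_n$ and $\sum b_n<\infty$ w.p. 1, then $X_n$ has a finite limit and $\sum c_n<\infty$ w.p. 1.

Below, $s_n$ denotes a nonnegative $\mathcal F_n$-measurable variable with $\sup_n\mathbf Es_n<\infty$. It may change from line to line. Note that $\sum n^{-q}s_n<\infty$ w.p. 1 for every $q>1$.

**1) Clipping and correction.** Fix $0<\rho<\min\{1,\rho_0,\lambda/(2K)\}$. Let $\Pi$ be the projection onto the closed ball of radius $\rho$ about the origin, and put
$$u_n=\Pi(x_n),\qquad g_n=f_n(\theta_*+u_n).$$
Then $|u_{n+1}-u_n|\le a_n|\varphi_n|$. By (3), the series
$$G_n=\sum_{k\ge0}\mathbf E_n\xi_{n+k},\qquad U_n=\sum_{k\ge0}(\mathbf E_nA_{n+k}-D)$$
converge in $L^2$ and have norms at most $\overline\epsilon$. They satisfy
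$$\mathbf E_n(\xi_n+G_{n+1}-G_n)=0,\qquad \mathbf E_nU_{n+1}-U_n=D-A_n. \tag{10}$$
Define
$$\mu_n=g_n-\xi_n+U_{n+1}u_{n+1}-U_nu_n.$$
Write $U_{n+1}u_{n+1}=U_{n+1}u_n+U_{n+1}(u_{n+1}-u_n)$. Then (2) and (10) give
$$\mathbf E_n\mu_n=Du_n+h_n,\qquad |h_n|\le K|u_n|^2+a_ns_n, \tag{11}$$
with $s_n=\mathbf E_n(|U_{n+1}||\varphi_n|)$.

**2) The drift inequality.** Let $V(x)=|x|^2/2$ for $|x|\le\rho$, and $V(x)=\rho|x|-\rho^2/2$ otherwise. Its gradient is the 1-Lipschitz map $\Pi$, and $|\Pi(x)|^2/2\le V(x)\le|x|^2/2$. Set
$$p_n=G_n+U_nu_n,\qquad W_n=V(x_n)+a_nu_n'p_n+a_n^2|p_n|^2.$$
We have $\|p_n\|_2\le2\overline\epsilon$. Since $|a_nu_n'p_n|\le|u_n|^2/4+a_n^2|p_n|^2$,
$$V(x_n)/2\le W_n\le|x_n|^2+2a_n^2|p_n|^2. \tag{12}$$

The vector $x_n-u_n$ is a nonnegative multiple of $u_n$, so (4) gives $u_n'f_n(\theta_n)\le u_n'g_n$. Consequently,
$$V(x_{n+1})-V(x_n)\le a_nu_n'g_n+a_n^2|\varphi_n|^2/2.$$
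Also, $0\le a_n-a_{n+1}\le a_n^2$ implies $|a_{n+1}u_{n+1}-a_nu_n|\le a_n^2(1+|\varphi_n|)$. Therefore
$$W_{n+1}-W_n\le a_nu_n'(g_n+p_{n+1}-p_n)+a_n^2\Big[\tfrac12|\varphi_n|^2+(1+|\varphi_n|)|p_{n+1}|+|p_{n+1}|^2\Big].$$
By (10) and (11), $\mathbf E_n(g_n+p_{n+1}-p_n)=Du_n+h_n$. Using $K\rho\le\lambda/2$, we obtain
$$\mathbf E_nW_{n+1}\le W_n-\frac\lambda2a_n|u_n|^2+a_n^2s_n. \tag{13}$$

**3) Convergence and rate.** Since $2\gamma>1$, the Robbins–Siegmund theorem applied to (13) shows that $W_n$ is bounded w.p. 1. By (12), so is $x_n$. Thus $|x_n|\le Z|u_n|$ for all $n$, with a finite random $Z$.

Choose $\beta$ with
$$\max\{\gamma-\tfrac12,\ 3\gamma-2\}<\beta<2\gamma-1,$$
which is possible because $1/2<\gamma<1$. Multiply (13) by $n^\beta$ and use $n^\beta-(n-1)^\beta\le n^{\beta-1}$. This gives $\mathbf E_nX_{n+1}\le X_n+b_n-c_n$, where
$$X_n=(n-1)^\beta W_n,\qquad c_n=\frac\lambda4n^{\beta-\gamma}|u_n|^2,\qquad b_n=(n^{\beta-1}W_n-c_n)^++n^{\beta-2\gamma}s_n.$$
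Once $Z^2n^{\gamma-1}\le\lambda/4$, (12) yields $b_n\le n^{\beta-2\gamma}(2|p_n|^2+s_n)$. Hence $\sum b_n<\infty$ w.p. 1, and the Robbins–Siegmund theorem applies again.

Since $X_n$ is bounded, $V(x_n)\to0$. Thus $x_n\to0$, and $u_n=x_n$ for all large $n$. The convergence of $\sum c_n$ now gives
$$\sum_nn^{\beta-\gamma}|x_n|^2<\infty\qquad\text{w.p. 1}.$$
Finally, $\beta-\gamma>-1/2$, and
$$2n^{\gamma-3/2}|x_n|\le n^{\beta-\gamma}|x_n|^2+n^{3\gamma-3-\beta},\qquad 3\gamma-3-\beta<-1.$$
It follows that $\sum n^{-1/2}(|x_n|^2+n^{\gamma-1}|x_n|)<\infty$ w.p. 1. Kronecker's lemma gives (5). □

### C. Proof of Lemma 2.4

Equation (6) holds with $R_k=k^\gamma x_{k+1}-DS_k-B_k$. Summing $f_j(\theta_j)=j^\gamma(x_{j+1}-x_j)$ by parts gives
$$R_k=\sum_{j=1}^k\big(j^\gamma-(j-1)^\gamma\big)x_j+\sum_{j=1}^k\big(f_j(\theta_j)-\xi_j-Dx_j\big).$$
By (5), the first sum is $o(\sqrt k)$ w.p. 1.

Take any $\rho$ allowed in Appendix B. Since $u_j=x_j$ eventually, the second sum differs by a sequence bounded w.p. 1 from
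$$\sum_{j=1}^k(g_j-\xi_j-Du_j)=U_1u_1+\sum_{j=1}^kh_j+T_k,$$
where
$$T_k=\sum_{j=1}^k(\mu_j-\mathbf E_j\mu_j)-U_{k+1}u_{k+1}.$$
We have $\sum_{j\le k}|h_j|=o(\sqrt k)$ w.p. 1. This follows from (5), (11), and Kronecker's lemma applied to $\sum j^{-1/2}a_js_j<\infty$. Hence $\max_{k\le n}|R_k-T_k|=o(\sqrt n)$ w.p. 1.

By stationarity, $\|\mu_j\|_2\le\kappa(\rho)+2\rho\overline\epsilon$. Apply Doob's $L^2$ inequality to the martingale in $T_k$, and use $\max_{k\le n}|U_{k+1}|^2\le\sum_{k\le n}|U_{k+1}|^2$ for the last term. We get
$$\Big\|\max_{k\le n}|T_k|\Big\|_2\le\big(2\kappa(\rho)+5\rho\overline\epsilon\big)\sqrt n.$$
Thus, for every $\delta>0$,
$$\limsup_{n\to\infty}\mathbf P\Big(\max_{k\le n}|R_k|>2\delta\sqrt n\Big)\le\frac{(2\kappa(\rho)+5\rho\overline\epsilon)^2}{\delta^2}.$$
The left side does not depend on $\rho$. Let $\rho\downarrow0$ and apply Lemma 2.2. □

### D. Proof of Lemma 2.5

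Fix $n$, put $\ell=\lceil n^\gamma\rceil$, and smooth the input by setting
$$\overline B_k=\frac1\ell\sum_{i=0}^{\ell-1}B_{k-i}.$$
Then $|B_k-\overline B_k|\le\omega_n$ for $k\le n$. For $k<n$,
$$|\overline B_{k+1}-\overline B_k|=|B_{k+1}-B_{k+1-\ell}|/\ell\le a_k\omega_n.$$
By (6), $z_k=DS_k+\overline B_k$ satisfies
$$z_{k+1}=(I+a_kD)z_k+a_kD(B_k-\overline B_k+R_k)+\overline B_{k+1}-\overline B_k.$$
Let $\lambda$ be the smallest eigenvalue of $-D$, and put $\Delta=(1+|D|)(\omega_n+\max_{k\le n}|R_k|)$. For $k_0\le k<n$, we obtain
$$|z_{k+1}|\le(1-\lambda a_k)|z_k|+\lambda a_k\cdot\frac\Delta\lambda.$$
The right side is a convex combination of $|z_k|$ and $\Delta/\lambda$. By induction, $|z_k|\le\max\{|z_{k_0}|,\Delta/\lambda\}$ for $k_0\le k\le n$. Replacing $\overline B$ by $B$ at $k$ and at $k_0$ costs at most $2\omega_n$, which proves (7). □

### E. Proof of Theorem 2.6

The processes $n^{-1/2}B_{\lfloor n\cdot\rfloor}$ have a continuous weak limit, and $\lceil n^\gamma\rceil/n\to0$. Hence $\omega_n/\sqrt n\to0$ in probability. Lemmas 2.4 and 2.5 then give
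$$n^{-1/2}\max_{k\le n}|S_k+D^{-1}B_k|\to0\qquad\text{in probability},$$
since the finitely many indices $k<k_0$ do not matter.

By (1), $k(\overline\theta_k-\theta_*)=S_k+\overline\theta_1-\theta_1$. Also, $|B_{\lfloor nt\rfloor+1}-B_{\lfloor nt\rfloor}|\le\omega_{n+1}$. This proves (9). The remaining assertions follow from (9), the invertibility of $D$, the invariance principle for the noise, and Slutsky's theorem. □

## REFERENCES

[1] J. A. Bather, "Stochastic approximation: A generalisation of the Robbins–Monro procedure," in *Proc. 4th Prague Symp. Asymptotic Statistics*, 1989, pp. 13–27.

[2] E. Berger, "An almost sure invariance principle for stochastic approximation procedures in linear filtering theory," *Ann. Appl. Probab.*, vol. 7, pp. 444–459, 1997.

[3] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. New York: Wiley, 1999.

[4] J. Dedecker and F. Merlevède, "The conditional central limit theorem in Hilbert spaces," *Stochastic Process. Appl.*, vol. 108, pp. 229–262, 2003.

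[5] A. Godichon-Baggioni, "Online estimation of the asymptotic variance for averaged stochastic gradient algorithms," arXiv:1702.00931.

[6] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, pp. 1174–1176, 1969.

[7] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[8] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes, With Applications to Stochastic Systems Theory*. Cambridge, MA: MIT Press, 1984.

[9] S. Lee, Y. Liao, M. H. Seo, and Y. Shin, "Fast and robust online inference with stochastic gradient descent via random scaling," in *Proc. AAAI Conf. Artificial Intelligence*, 2022.

[10] ——, "Fast inference for quantile regression with tens of millions of observations," *J. Econometrics*, 2025.

[11] X. Li, J. Liang, and Z. Zhang, "Online statistical inference for nonlinear stochastic approximation with Markovian data," arXiv:2302.07690.

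[12] J. Liu and Y. Yuan, "On almost sure convergence rates of stochastic gradient methods," in *Proc. Conf. Learning Theory*, 2022.

[13] X. Liu, Z. Xie, and S. Zhang, "Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift," arXiv:2605.07104.

[14] B. T. Polyak, "New method of stochastic approximation type," *Automat. Remote Control*, vol. 51, pp. 937–946, 1990.

[15] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Contr. Optimiz.*, vol. 30, pp. 838–855, 1992.

[16] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[17] D. Ruppert, "Stochastic approximation," in *Handbook of Sequential Analysis*. New York: Marcel Dekker, 1991, pp. 503–529.

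[18] H. Walk, "An invariance principle for the Robbins–Monro process in a Hilbert space," *Z. Wahrsch. Verw. Gebiete*, vol. 39, pp. 135–150, 1977.

[19] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," in *Proc. 35th IEEE Conf. Decision and Control*, 1996.

[20] G. G. Yin, V. Krishnamurthy, and C. Ion, "Iterate-averaging sign algorithms for adaptive filtering with applications to blind multiuser detection," *IEEE Trans. Inform. Theory*, vol. 49, pp. 657–671, 2003.

[21] Y. Zhang, D. Huo, Y. Chen, and Q. Xie, "A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression," arXiv:2504.08178.
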